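# Memoryless control of a stochastic Volterra cash flow with jumps: a sharp threshold for the noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of the memory of a stochastic Volterra integral equation can be used by a controller who sees only the present state. The state $X$ is a scalar linear cash flow with a $C^2$ drift kernel and time-homogeneous, square integrable multiplicative Lévy noise. Let $Z$ be the memory term of its drift, let $\Psi$ be the characteristic exponent of the logarithmic noise, and put $\kappa=\liminf_{\xi\to\infty}\operatorname{Re}\Psi(\xi)/\xi$. We study the $L^2$ limits of consumption rates $\phi(t,X(t))$ with $\phi$ Lipschitz in $x$.

- If $\kappa=0$, every Lipschitz feedback $\psi(t,X(t),Z(t))$ with $\partial_z\psi\le1$ is such a limit. For any noise, every limit obeys this slope bound, conditionally on $X(t)$ and off the atoms of its law.
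- If $\kappa>0$, every càdlàg limit is a function of $(t,X(t))$ wherever $X(t)\neq0$.
- For a quadratic problem with exponential memory, nonzero noise and an initial balance with a positive density, we determine exactly when memoryless feedback has the same value as full information. Affine memoryless feedback never has.

## 1 Introduction

The future of a stochastic Volterra integral equation (SVIE) depends on its past, so one expects that a good controller has to remember that past. We test this expectation on the cash flow of Agram, Øksendal and Yakhlef [2, Section 5], with noise coefficients that do not depend on time:

$$
\begin{aligned}
X(t)=X_0&+\int_0^t[b_0(t,s)X(s)-u(s)]\,ds+\int_0^t\sigma_0X(s)\,dB(s)\\
&+\int_0^t\!\int_{\mathbb R_0}\gamma_0(\zeta)X(s^-)\,\tilde N(ds,d\zeta);\qquad t\in[0,T].
\end{aligned}\tag{1.1}
$$

The control $u$ is a consumption rate, $B$ is a Brownian motion, and $\tilde N$ is an independent compensated Poisson random measure with Lévy measure $\nu$ on $\mathbb R_0=\mathbb R\setminus\{0\}$. The past enters the drift of $X$ through the inflow

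$$
Z(t)=\int_0^t\frac{\partial b_0}{\partial t}(t,s)X(s)\,ds .\tag{1.2}
$$

Our question is the following. *What can be achieved by a consumer who sees only the time and the present balance, so that $u(t)=\phi(t,X(t))$?*

The answer depends on the number

$$
\kappa=\liminf_{\xi\to+\infty}\frac1\xi\Big\{\tfrac12\sigma_0^2\xi^2+\int_{\mathbb R_0}\big[1-\cos\big(\xi\log(1+\gamma_0(\zeta))\big)\big]\nu(d\zeta)\Big\}.\tag{1.3}
$$

It is zero for noise of finite variation and infinite when $\sigma_0\ne0$. For pure jump noise of stable type with index $\alpha$, it is zero exactly when $\alpha<1$.

If $\kappa=0$, such a consumer can approximate any Lipschitz rule $\psi(t,X(t),Z(t))$ whose marginal propensity to consume out of $Z$ is at most one. The consumption rates themselves converge in $L^2(dt\times P)$, and they respect the control constraint. So the approximation costs nothing in the limit, even for a strictly concave utility. The bound on the marginal propensity is also necessary, in the sense of Theorem 4.1. If $\kappa>0$, then a càdlàg limit of memoryless controls is itself a function of $(t,X(t))$, except possibly at $X(t)=0$, where the noise vanishes.

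Maximum principles for SVIEs are given by Yong [18] and in [2]. They concern controls adapted to a given filtration, whereas $\sigma(X(t))$ is not increasing in $t$ and depends on the control. The optimal feedbacks of Abi Jaber, Miller and Pham [1], Wang, Yong and Zhou [15] and Bolli and de Feo [3] use a path or an infinite-dimensional lift. For equations without memory, one can pass to Markov controls by the projection of Gyöngy [6]. In (1.1) that projection would also replace $Z(t)$ by $\mathbb E[Z(t)|X(t)]$, which changes the system.

The closest earlier ideas come from control without memory. Time-varying static output feedback can stabilise deterministic systems by indirect use of unobserved variables; see Coron [4] and Moreau and Aeyels [9]. In a sliding mode the averaged control equals an unobserved disturbance; see Utkin [14]. In discrete time, nonlinear memoryless controls can beat linear ones; see Witsenhausen [16] and Lipsa and Martins [8]. Our construction draws on sliding modes and on the homogenisation of scalar differential equations (Piccinini [11]). The critical role of the index $1$ in regularisation by noise goes back to Tanaka, Tsuchiya and Watanabe [13]. What appears to be new is the strong approximation of the control under Lévy noise, together with an exact condition on the noise. The condition needs no scaling assumption on $\nu$ and decides the critical case.

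The paper is arranged as follows. Section 2 fixes the setting. Section 3 constructs the memoryless rules for $\kappa=0$. Section 4 proves the two necessary conditions. Section 5 applies the results to optimal consumption.

## 2 Framework

We work on the canonical space $(\Omega,\mathcal F,P)$ of the independent triple $(X_0,B,N)$, with its augmented natural filtration $\mathbb F$. The following assumption is in force throughout.

*Assumption A. The kernel $b_0$ is deterministic and $C^2$ on $[0,T]^2$, $\mathbb E[X_0^2]<\infty$, $\sigma_0$ is a constant, and $\gamma_0>-1$ is a Borel function with*

$$
\varsigma:=\sigma_0^2+\int_{\mathbb R_0}\gamma_0^2(\zeta)\,\nu(d\zeta)<\infty .
$$

*The control set $U$ is a nonempty closed interval, possibly unbounded.*

We use the following classes.

- $\mathcal A$ is the set of progressively measurable $U$-valued processes with $\|u\|^2:=\mathbb E\int_0^Tu^2(t)dt<\infty$. For $u\in\mathcal A$, the processes (1.1) and (1.2) are denoted by $X^u$ and $Z^u$.
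- A *rule* is a Borel function $\psi:[0,T]\times\mathbb R^2\to U$ which is Lipschitz in $(x,z)$ uniformly in $t$, with $\psi(\cdot,0,0)$ bounded. It generates the control $u^\psi(t)=\psi(t,X(t),Z(t))$.
- A rule is *memoryless* if it does not depend on $z$. The controls generated by memoryless rules form the set $\mathcal M$, and $\overline{\mathcal M}$ is its closure in $\mathcal A$.

Put $a(t)=b_0(t,t)$. Then (1.1) reads

$$
dX(t)=[a(t)X(t)+Z(t)-u(t)]dt+X(t^-)\Big[\sigma_0dB(t)+\int_{\mathbb R_0}\gamma_0(\zeta)\tilde N(dt,d\zeta)\Big].\tag{2.1}
$$

For a given control or a given rule, this equation has functional Lipschitz coefficients. Hence it has a unique càdlàg solution, and $\mathbb E[\sup_tX^2(t)]<\infty$.

Let $M$ be the Doléans exponential of the noise in (2.1). Then $M=e^L$ for a Lévy process $L$. We write $\mathbb E[e^{i\xi L(t)}]=e^{-t\Psi(\xi)}$, so that the expression in braces in (1.3) is $\operatorname{Re}\Psi(\xi)$. By the product rule, $W:=X/M$ is absolutely continuous, with

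$$
W'=(aX+Z-u)/M .\tag{2.2}
$$

Consequently, if $X$ does not vanish on $[s,t]$,

$$
\log|X(t)|=\log|X(s)|+L(t)-L(s)+\int_s^t\Big(a+\frac{Z-u}{X}\Big)dr .\tag{2.3}
$$

**Lemma 2.1 (Stability).**

*(a) For $u,u'\in\mathcal A$ and $t\le T$,*

$$
\mathbb E\sup_{r\le t}\big(|X^u-X^{u'}|^2+|Z^u-Z^{u'}|^2\big)(r)\le C\,\mathbb E\int_0^t|u-u'|^2dr .
$$

*(b) For $u\in\mathcal A$ and a rule $\psi$, we have $\|u-u^\psi\|\le C\|u-\psi(\cdot,X^u,Z^u)\|$. Here $C$ depends on $\psi$ only through its Lipschitz constant in $(x,z)$.*

*(c) For each $C>0$ there is a finite random variable $\Xi\ge1$ with the following property. Whenever $|u|\le C$, the processes $M$, $1/M$, $|X|$, $|Z|$ are bounded by $\Xi$, and $W$, $Z$ are $\Xi$-Lipschitz.*

Proof. Part (a) follows from (2.1) and the inequalities of Doob and Gronwall. By (a),

$$
\mathbb E\int_0^t|u-u^\psi|^2dr\le2\|u-\psi(\cdot,X^u,Z^u)\|^2+C\int_0^t\mathbb E\int_0^s|u-u^\psi|^2dr\,ds,
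$$

which gives (b). The paths of $M$ and $1/M$ are bounded, so Gronwall's inequality, applied pathwise to (2.2) and (1.2), bounds $W$ and $Z$. The same equations then bound $W'$ and $Z'$. This gives (c). $\square$

**Remark 2.2.** If $\sigma_0=0$ and $\int(|\gamma_0|\wedge1)d\nu<\infty$, then $\kappa=0$ by dominated convergence. If the Lévy measure of $L$ has a density at least $cy^{-2}$ near $0$, with $c>0$, then $\kappa>0$. Finite variation is not the dividing line. With $\sigma_0=0$, the density $y^{-2}/\log(1/|y|)$ near $0$ gives infinite variation and $\kappa=0$.

## 3 Approximation by memoryless rules

The rules we construct consist of narrow peaks of consumption that travel at different speeds. A trajectory locks on to the peaks whose speed matches its own unobserved inflow. If the peaks are $2\pi/\xi$ apart in the variable $\log|x|$, locking takes a time of order $1/\xi$. The noise destroys the phase in a time of order $1/\operatorname{Re}\Psi(\xi)$. This is the origin of (1.3).

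### 3.1 A deterministic lemma

Let $d(y)=\operatorname{dist}(y,2\pi\mathbb Z)$. Fix $C,K\ge1$ and $\varepsilon,\eta\in(0,1)$. Put $z_j=j\eta$, where $j$ runs over the integers with $|j\eta|\le K+\eta$.

**Lemma 3.1.** *There are constants $\Lambda$ and $R_0$, depending only on $C,K,\varepsilon,\eta$, with the following property. Let $h:\mathbb R\to[-C,C]$ be $C$-Lipschitz, and suppose that $v(z)=z-h(z)$ satisfies $v(z)-v(z')\ge\varepsilon(z-z')$ for $z\ge z'$. Put $h_j=h(z_j)$, $v_j=v(z_j)$ and*

$$
F(r,y)=\max\Big\{\min_jh_j,\ \max_j\big[h_j-\Lambda d(y-v_jr)\big]\Big\}.
$$

*If $|z|\le K$ and $R\ge R_0$, then every solution of $y'(r)=z-F(r,y(r))$ satisfies*

$$
\frac1R\int_0^R|F(r,y(r))-h(z)|\,dr\le9C\eta .\tag{3.1}
$$

Proof. Take $R_0=2\pi/\eta$. Write $F=F(r,y(r))$ and $y_j(r)=y(r)-v_jr$. Then

$$
y_j'=z-F-v_j=(z-z_j)+(h_j-F),\qquad|y_j'|\le D:=2K+1+2C .\tag{3.2}
$$

We first bound the mean of $F$ from below. Choose $j$ with $z<z_j\le z+\eta$. When $y_j\in2\pi\mathbb Z$ we have $F\ge h_j$, and hence $y_j'<0$. So $y_j$ cannot cross a point of $2\pi\mathbb Z$ upwards, and $y_j(R)-y_j(0)\le2\pi$. Integrating (3.2) gives

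$$
\frac1R\int_0^R(F-h(z))\,dr\ge-\eta-C\eta-\frac{2\pi}R\ge-3C\eta .\tag{3.3}
$$

Next we show that the set $E=\{r\le R:F>h(z)+C\eta\}$ is small. Since $\min_jh_j\le h(z)+C\eta$, it is the union of the sets

$$
E_j=\{r\le R:d(y_j(r))<w_j\},\qquad w_j=\frac{h_j-h(z)-C\eta}{\Lambda}\le w:=\frac{2C}\Lambda .
$$

The set $E_j$ is empty unless $|z_j-z|>\eta$.

Let $O$ be the set of $r\le R$ such that $d((v_i-v_j)r)\le2w$ for some $i\ne j$. An interval of length $l$ meets $\{d\le w\}$ in a set of measure at most $2w(l+1)$. Since $|v_i-v_j|\ge\varepsilon\eta$ and $R\ge1$, it follows that $|O|\le C_1wR$. Here and below, $C_1$ and $C_2$ depend only on $C,K,\varepsilon,\eta$.

There are two cases.

- If $z_j>z+\eta$, then on $E_j$ we have $y_j'<v(z)-v_j-C\eta\le-\eta$.
- If $z_j<z-\eta$, then on $E_j\setminus O$ we have $d(y_i)>w$ for all $i\neq j$. Hence $h_i-\Lambda d(y_i)<-C$ and $F\le h_j$. By (3.2), $y_j'>\eta$.

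In both cases $y_j'$ has a constant sign and modulus at least $\eta$ on $E_j\setminus O$. On the other hand, a change of variables gives

$$
\Big|\int_{E_j}y_j'\,dr\Big|=\Big|\int_{y_j(0)}^{y_j(R)}1_{\{d(y)<w_j\}}\,dy\Big|\le2w(DR+1).
$$

Therefore $\eta|E_j\setminus O|\le2w(DR+1)+D|O|$. Summing over $j$, we get $|E|\le C_2wR$.

Choose $\Lambda$ so large that $C_2w\le\eta$. Then the mean of $(F-h(z))^+$ over $[0,R]$ is at most $3C\eta$. Together with (3.3) and the identity $|x|=2x^+-x$, this proves (3.1). $\square$

### 3.2 A sufficient condition

**Theorem 3.2 (Approximation theorem).** *Suppose that $\kappa=0$. Let $\psi$ be a rule such that*

$$
\psi(t,x,z)-\psi(t,x,z')\le z-z'\qquad\text{for all }t,x\text{ and all }z\ge z'.\tag{3.4}
$$

*Then $u^\psi\in\overline{\mathcal M}$. Since memoryless rules satisfy (3.4), the set $\overline{\mathcal M}$ is exactly the closure of the set of these controls $u^\psi$.*

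Proof. **Step 1: regular rules.** Suppose that rules $\psi_n$ have a common Lipschitz constant in $(x,z)$, and that $\psi_n(\cdot,X,Z)\to u^\psi$ in norm along the trajectory generated by $\psi$. Then $u^{\psi_n}\to u^\psi$ by Lemma 2.1(b). Fix $u_0\in U$ and apply this to three approximations in turn:

- the projection of $\psi$ on $[u_0-n,u_0+n]$;
- the time average $n\int_t^{t+1/n}\psi(r\wedge T,x,z)dr$;
- the combination $(1-\varepsilon)\psi+\varepsilon u_0$, as $\varepsilon\downarrow0$.

Each of them preserves (3.4) and the constraint $U$. We may thus assume that $\psi$ is bounded by some $C\ge1$, is $C$-Lipschitz in each of its three variables, and satisfies

$$
\psi(t,x,z)-\psi(t,x,z')\le(1-\varepsilon)(z-z');\qquad z\ge z'.\tag{3.5}
$$

**Step 2: the neighbourhood of $x=0$.** By (3.5), the equation $z=\psi(t,0,z)$ has a unique solution $z^*(t)$. It lies in $U$ and is Lipschitz in $t$. Let $\chi_\delta:\mathbb R\to[0,1]$ be Lipschitz, equal to $0$ for $|x|\le2\delta$ and to $1$ for $|x|\ge3\delta$. The rule

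$$
\psi_\delta=\chi_\delta(x)\psi+(1-\chi_\delta(x))z^*(t)
$$

is bounded by $C$ and satisfies (3.5). We claim that $u^{\psi_\delta}\to u^\psi$ as $\delta\to0$.

Let $X,Z,W$ correspond to $\psi_\delta$. We have

$$
|u^{\psi_\delta}-\psi(t,X,Z)|\le C\,1_{\{|X|\le3\delta\}}\big(3\delta+|Z-z^*|\big),\tag{3.6}
$$

$$
\operatorname{sgn}(Z-z^*)\,(Z-u^{\psi_\delta})\ge\varepsilon|Z-z^*|-C|X| .\tag{3.7}
$$

Fix $\omega$ and $\eta>0$. By Lemma 2.1(c), there is a finite partition of $[0,T]$, independent of $\delta$, into intervals on which $Z-z^*$ oscillates by at most $\eta$. On such an interval $I$, either $|Z-z^*|\le2\eta$ throughout, or $Z-z^*$ has a constant sign and modulus at least $\eta$.

In the second case, consider $S=\{t\in I:|W|\le3\delta\Xi\}$. This set contains $\{t\in I:|X|\le3\delta\}$, and $|X|\le3\delta\Xi^2$ on it. For small $\delta$, (2.2) and (3.7) show that $W'$ has a constant sign on $S$, and modulus at least $\varepsilon\eta/(2\Xi)$. Since $|\int_SW'dt|\le6\delta\Xi$, we get $|S|\to0$.

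Hence the time integral of the left side of (3.6) has upper limit at most $2C\eta T$. As $\eta$ is arbitrary, it tends to $0$ almost surely. The integrand is bounded by $2C$, so Lemma 2.1(b) proves the claim. After enlarging $C$, we may now also assume that $\psi(t,x,z)=z^*(t)$ for $|x|\le2\delta$.

**Step 3: the memoryless rules.** Fix $\eta\in(0,1)$ and choose $K\ge1$ with $P(\Xi>K)\le\eta$. Take $z_j$, $\Lambda$ and $R_0$ from Lemma 3.1, and put $R=KR_0$. For $x\neq0$, define $\psi_j=\psi(t,x,z_j)$, $c_j=a(t)+(z_j-\psi_j)/x$ and

$$
F(t,x;r,y)=\max\Big\{\min_j\psi_j,\ \max_j\big[\psi_j-\Lambda d(y-c_jr)\big]\Big\}.
$$

This function lies between $\min_j\psi_j$ and $\max_j\psi_j$. So it takes values in $U$, and it equals $z^*(t)$ for $|x|\le2\delta$. It is $2\pi$-periodic in $y$, and it is Lipschitz in $(t,x,y)$ uniformly in $r\in[0,R]$.

Since $\kappa=0$, there are $\xi_n\to\infty$ with $\operatorname{Re}\Psi(\xi_n)/\xi_n\to0$. Put $t_k=kR/\xi_n$ and

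$$
\phi_n(t,x)=F\big(t,x;\ \xi_n(t-t_k),\ \xi_n\log|x|+t\operatorname{Im}\Psi(\xi_n)\big);\qquad t_k\le t<t_{k+1},\tag{3.8}
$$

with $\phi_n(t,0)=z^*(t)$. This is a memoryless rule. Let $u_n,X_n,Z_n$ be the corresponding processes.

**Step 4: the phase of the noise.** Put $\Theta_n(t)=\xi_nL(t)+t\operatorname{Im}\Psi(\xi_n)$. The process $\exp(i\Theta_n(t)+t\operatorname{Re}\Psi(\xi_n))$ is a martingale, so Doob's inequality gives

$$
\mathbb E\sup_{t\le R/\xi_n}\big|e^{i\Theta_n(t)+t\operatorname{Re}\Psi(\xi_n)}-1\big|^2\le4\big(e^{2R\operatorname{Re}\Psi(\xi_n)/\xi_n}-1\big)\to0 .
$$

The process $L$ is right continuous and has stationary increments. Hence there are $\varepsilon_n\to0$ such that each event

$$
G_k=\Big\{\sup_{t_k\le t<t_{k+1}}\big[|L(t)-L(t_k)|+d(\Theta_n(t)-\Theta_n(t_k))\big]\le\varepsilon_n\Big\}
$$

has probability at least $1-\varepsilon_n$.

**Step 5: the error on one interval.** Let $t_{k+1}\le T$ and work on $G_k\cap\{\Xi\le K\}$. Below, $o(1)$ tends to $0$ as $n\to\infty$, uniformly in $k$, $t$ and $\omega$. Put $x=X_n(t_k)$ and $z=Z_n(t_k)$. By Lemma 2.1(c), $X_n=x+o(1)$ and $Z_n=z+o(1)$ on $[t_k,t_{k+1})$.

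If $|x|\le\delta$, then $u_n=z^*=\psi(t,X_n,Z_n)$ on this interval for large $n$. Suppose that $|x|>\delta$. Write $t=t_k+r/\xi_n$ and

$$
y(r)=\xi_n\log|x|+t_k\operatorname{Im}\Psi(\xi_n)+\xi_n\int_{t_k}^t\Big(a+\frac{Z_n-u_n}{X_n}\Big)ds .
$$

By (2.3), the last argument in (3.8), evaluated at $X_n(t)$, equals $y(r)+\Theta_n(t)-\Theta_n(t_k)$. Since $F$ is periodic and Lipschitz,

$$
u_n(t)=F(t_k,x;r,y(r))+o(1),\qquad y'(r)=a(t_k)+\frac{z-F(t_k,x;r,y(r))}{x}+o(1).
$$

Let $\bar y$ solve the last equation without the error term, with $\bar y(0)=y(0)$. By Gronwall's inequality, $y=\bar y+o(1)$ on $[0,R)$. The function

$$
r\mapsto\operatorname{sgn}(x)\big[\bar y(|x|r)-a(t_k)|x|r\big]
$$

solves the equation of Lemma 3.1 with $h=\psi(t_k,x,\cdot)$, on an interval of length $R/|x|\ge R_0$. So the mean of $|u_n-\psi(t,X_n,Z_n)|$ over $[t_k,t_{k+1})$ is at most $9C\eta+o(1)$.

Outside $G_k\cap\{\Xi\le K\}$, and on the last incomplete interval, we use the bound $2C$. This gives

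$$
\limsup_{n\to\infty}\mathbb E\int_0^T|u_n-\psi(t,X_n,Z_n)|\,dt\le11\,CT\eta .
$$

The integrand is bounded by $2C$ and $\eta$ is arbitrary. By Lemma 2.1(b), $u^\psi\in\overline{\mathcal M}$. $\square$

## 4 Necessary conditions

In this section $u\in\overline{\mathcal M}$, $X=X^u$ and $Z=Z^u$. We fix memoryless rules $\phi_n$ whose controls $u_n$ converge to $u$. By Lemma 2.1(a), after passing to a subsequence,

$$
\sup_{t\le T}\big(|X_n(t)-X(t)|+|Z_n(t)-Z(t)|\big)\to0\quad\text{a.s. and in }L^2(P).\tag{4.1}
$$

### 4.1 The marginal propensity to consume

Put $V=Z-u$, the part of the inflow which is saved.

**Theorem 4.1 (Monotonicity of savings).** *Let $\kappa$ be arbitrary and $u\in\overline{\mathcal M}$. For a.e. $t$, the following holds for almost every $x$, under the law of $X(t)$, which is not an atom of that law. Any two points $(z,v)$ and $(z',v')$ in the support of the conditional law of $(Z(t),V(t))$ given $X(t)=x$ satisfy*

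$$
(z-z')(v-v')\ge0 .
$$

Proof. Almost every $t<T$ is a Lebesgue point of $V:[0,T]\to L^1(P)$. Fix such a $t$, and put $\Gamma(r)=\exp(-\int_t^ra\,ds)\,M(t)/M(r)$ for $r\ge t$. By (2.2), $(\Gamma X)'=\Gamma V$. Hence

$$
\frac{\Gamma(t+h)X(t+h)-X(t)}h\to V(t)\quad\text{in probability as }h\downarrow0 .\tag{4.2}
$$

For an event $H$, write $\mu_H=P(H,X(t)\in\cdot)$. Suppose that the assertion fails at $t$. Then there are rationals $z,v$ and $\delta>0$ such that, for

$$
A=\{Z(t)>z+\delta,\ V(t)<v-2\delta\},\qquad A'=\{Z(t)<z-\delta,\ V(t)>v+2\delta\},
$$

the measure $\mu_A\wedge\mu_{A'}$ has a non-atomic part of mass $\varepsilon>0$.

Let $G$ be the event on which the convergence (4.1) holds, the equations (2.2) hold for all $n$, and

$$
\sup_{t\le r\le t+h}|Z(r)-Z(t)|<\delta/2,\qquad|\Gamma(t+h)X(t+h)-X(t)-hV(t)|<\delta h .
$$

By (4.2), we can choose $h$ such that $P(G)>1-\varepsilon$.

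The space $\Omega$ is the product of the past up to time $t$ and the independent increments after $t$. By Fubini's theorem, we can fix these increments so that the set $H$ of pasts which lead to $G$ has probability greater than $1-\varepsilon$. This also fixes $\Gamma$.

The measure $\mu_{A\cap H}\wedge\mu_{A'\cap H}$ still has a nonzero non-atomic part. Its support therefore contains distinct points that are arbitrarily close. So there are pasts $\omega\in A\cap H$ and $\omega'\in A'\cap H$ with

$$
0<X(t,\omega)-X(t,\omega')<\delta h .
$$

By the definition of $G$,

$$
\Gamma(t+h)\big[X(t+h,\omega)-X(t+h,\omega')\big]<\delta h-4\delta h+2\delta h<0 .\tag{4.3}
$$

Now put $D_n=\Gamma\,[X_n(\cdot,\omega)-X_n(\cdot,\omega')]$. For large $n$ we have $D_n(t)>0$, and $Z_n(\cdot,\omega)>Z_n(\cdot,\omega')$ on $[t,t+h]$. Then $D_n'\ge-\operatorname{Lip}(\phi_n)|D_n|$ on this interval, so $D_n(t+h)>0$. Letting $n\to\infty$ contradicts (4.3). $\square$

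**Remark 4.2.** A monotone subset of the plane is a graph, except over countably many values of $z$. Suppose that $x$ is as in the theorem and that the conditional law of $Z(t)$ has no atoms. Then, given $X(t)=x$, the control $u(t)$ is almost surely a function of $Z(t)$ which satisfies (3.4). At such points a limit of memoryless controls uses no feature of the past other than $Z(t)$, whatever the kernel $b_0$.

### 4.2 Lévy processes with an adapted drift

In this subsection $\kappa>0$. Then $\operatorname{Re}\Psi(\xi)\ge\kappa_0|\xi|-C_0$ for some constants $\kappa_0,C_0>0$. So for $c\in\mathbb R$ and $0<t\le T$, the variable $L(t)+ct$ has a density $p^c_t$, and $\|p_t^c\|_2^2\le C/t$. On $Q=(0,h)\times\mathbb R$, with $h\le T$, define

$$
Gm(t)=\int_0^tp^c_{t-r}*m(r)\,dr .
$$

Part (b) of the next lemma is a parabolic version of the obstacle argument that Ouyang, Spector and Stockdale [10] use for the Riesz transform.

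**Lemma 4.3.** *There is a constant $C_*$, independent of $c$ and $h$, such that:*

*(a) $\|t^\alpha\partial_yGm\|_2\le C_*\|t^\alpha m\|_2$ for $\alpha\in\{0,\frac14\}$ and $m\in L^2(Q)$;*

*(b) $|\{|\partial_yGm|>\lambda\}|\le C_*\|m\|_1/\lambda$ for $\lambda>0$ and $m\in L^1(Q)\cap L^2(Q)$.*

Proof. (a) By Plancherel's theorem, it is enough to bound on $L^2(0,h)$, uniformly in $\xi$, the operator with kernel

$$
|\xi|e^{-\kappa_0|\xi|(t-r)}(t/r)^\alpha;\qquad0<r<t .
$$

For $r\ge t/2$, this is dominated by a convolution kernel of integral $2/\kappa_0$. For $r<t/2$, it is at most $Ct^{-1}(t/r)^{1/4}$. The operator $f\mapsto\int_0^1s^{-1/4}f(ts)ds$ has norm at most $\int_0^1s^{-3/4}ds$, by Minkowski's inequality. This proves (a).

(b) We may assume that $m\ge0$. For $j\ge1$, Picard iteration gives a unique solution in $L^1(Q)\cap L^2(Q)$ of

$$
w_j=G(m-\mu_j),\qquad\mu_j=\min(jw_j,\lambda).
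$$

Let $G^l$ be defined as $G$, with the additional factor $e^{-l(t-r)}$. The equation is equivalent to $w_j=G^l(m+lw_j-\min(jw_j,\lambda))$. For $l\ge j$, the function $w\mapsto lw-\min(jw,\lambda)$ is nondecreasing and vanishes at $0$. For $w\ge0$ it is nonincreasing in $j$. Iterating from $0$ with $l=j+1$, we obtain $w_j\ge w_{j+1}\ge0$. Let $w$ be the limit.

Since $\int w_j(t,y)dy=\int_0^t\!\int(m-\mu_j)\,dy\,dr\ge0$, we have

$$
\|\mu_j\|_1\le\|m\|_1,\qquad\|\mu_j\|_2^2\le\lambda\|m\|_1 .
$$

Passing to a weak limit along a subsequence, we get $w=G(m-\mu)$ with $\|\mu\|_2^2\le\lambda\|m\|_1$. On $\{w>0\}$ we have $\mu_j\to\lambda$, so Fatou's lemma gives $|\{w>0\}|\le\|m\|_1/\lambda$.

By (a), $w(t,\cdot)\in H^1(\mathbb R)$ for a.e. $t$. Hence $\partial_yw=0$ a.e. on $\{w=0\}$, that is, $\partial_yGm=\partial_yG\mu$ there. By Chebyshev's inequality and (a),

$$
|\{|\partial_yGm|>\lambda\}|\le\frac{\|m\|_1}\lambda+\frac{C\|\mu\|_2^2}{\lambda^2}\le(1+C)\frac{\|m\|_1}{\lambda}.\qquad\square
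$$

In the next proof we freeze the drift over short intervals, in the spirit of Fournier and Printems [5]. Part (b) is an $L^2$ estimate of Krylov type; compare Kurenok [7].

**Proposition 4.4.** *Fix $s<T$. For $n\in\mathbb N\cup\{\infty\}$ and $t\in[s,T]$, let*

$$
Y_n(t)=Y_n(s)+L(t)-L(s)+\int_s^t\beta_n\,dr,
$$

*where $Y_n(s)$ is $\mathcal F_s$-measurable and $\beta_n$ is progressive and square integrable. Suppose that $Y_n(s)\to Y_\infty(s)$ in probability and $\beta_n\to\beta_\infty$ in $L^2(dt\times P)$.*

*(a) For a progressive set $A$ with sections $A_t$, let $f_n^A(t,\cdot)$ be the density of the absolutely continuous part of $P(A_t,Y_n(t)\in\cdot)$. Then $f_n^A\to f_\infty^A$ in measure on bounded subsets of $[s,T]\times\mathbb R$.*

*(b) If $\beta_\infty$ is càdlàg, then $Y_\infty(t)$ has a density for a.e. $t$.*

Proof. We begin with an identity for one process $Y$ with drift $\beta$, started at a time that we call $0$. Let $H$ be an event known at that time, let $c\in\mathbb R$, and put

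$$
\rho_t=P(H,Y(t)\in\cdot),\qquad m_t=\mathbb E[1_H(\beta(t)-c);\,Y(t)\in\cdot].
$$

Itô's formula for $e^{i\xi Y(t)}$ gives $\partial_t\hat\rho=(i\xi c-\Psi)\hat\rho+i\xi\hat m$. Let a superscript $\delta$ denote convolution with the uniform density on $[-\delta,\delta]$. Then $m^\delta\in L^1\cap L^2$ and

$$
\rho_t^\delta=p_t^c*\rho_0^\delta-\partial_yGm^\delta(t).\tag{4.4}
$$

As $\delta\to0$, $\rho^\delta$ converges a.e. to the density $f$ of the absolutely continuous part of $\rho$. Lemma 4.3(b) and Fatou's lemma give

$$
\big|\{(t,y)\in Q:|f-p_t^c*\rho_0|>\lambda\}\big|\le\frac{C_*}\lambda\,\mathbb E\Big[1_H\int_0^h|\beta-c|\,dt\Big].\tag{4.5}
$$

(a) Fix an integer $q$. Rounding $\beta_\infty$ to the nearest of the values $i/q$, $|i|\le q^2$, causes an error at most $C/q$ in $L^1(dt\times P)$. Progressive sets can be approximated in measure by finite unions of predictable rectangles. So there are a partition $(t_k)$ of $[s,T]$ and, for each $k$, disjoint events $H_{ki}\in\mathcal F_{t_k}$, $|i|\le q^2$, with two properties.

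First, $A'=\bigcup_{k,i}(t_k,t_{k+1}]\times H_{ki}$ differs from $A$ by a set of measure at most $1/q$. Hence $\|f_n^A-f_n^{A'}\|_1\le1/q$ for all $n$. Second, for $n=\infty$ and for all large $n$,

$$
\sum_ie_{n,i}\le\frac Cq,\qquad\text{where }e_{n,i}=\sum_k\mathbb E\Big[1_{H_{ki}}\int_{t_k}^{t_{k+1}}|\beta_n-i/q|\,dt\Big].
$$

For $t\in(t_k,t_{k+1}]$, put

$$
\bar f_n(t,y)=\sum_i\mathbb E\big[1_{H_{ki}}\,p^{i/q}_{t-t_k}(y-Y_n(t_k))\big].
$$

Since $Y_n(t_k)\to Y_\infty(t_k)$ in probability and translation is continuous in $L^1(\mathbb R)$, we have $\bar f_n\to\bar f_\infty$ in $L^1$.

Apply (4.5) to each rectangle and sum over the disjoint time intervals. This gives $f_n^{A'}-\bar f_n=\sum_iD_{n,i}$, with $|\{|D_{n,i}|>\lambda\}|\le C_*e_{n,i}/\lambda$. Let $\mathcal K$ be a bounded set. Integrating the last bound in $\lambda$ and using Hölder's inequality, we get

$$
\int_{\mathcal K}|f_n^{A'}-\bar f_n|^{3/4}\le C_{\mathcal K}\sum_ie_{n,i}^{3/4}\le C_{\mathcal K}(2q^2+1)^{1/4}(C/q)^{3/4}.
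$$

It follows that $\limsup_n\int_{\mathcal K}|f_n^A-f_\infty^A|^{3/4}=O(q^{-1/4})$. Letting $q\to\infty$ proves (a).

(b) Drop the index $\infty$, and put $\eta=1/(2C_*)$. Suppose first that $|\beta-c|\le\eta$ for a constant $c$. In (4.4), with $H=\Omega$, we then have $|m^\delta|\le\eta\rho^\delta$. By Lemma 4.3(a),

$$
\|t^{1/4}\rho^\delta\|_2\le\|t^{1/4}p_t^c\|_2+\tfrac12\|t^{1/4}\rho^\delta\|_2,
$$

where the norms are those of $L^2(Q)$ and are finite. So $\|t^{1/4}\rho^\delta\|_2$ is bounded uniformly in $\delta$, and $\rho_t$ has a density for a.e. $t$.

In general, take rationals $s'\ge s$ and $c$. Let $Y^{s',c}$ start from $Y(s')$ at time $s'$, with the same noise and with the drift $\beta$ projected on $[c-\eta,c+\eta]$. Each of these countably many processes has a density at almost every time. Since $\beta$ has a left limit at $t$, almost surely $Y(t)=Y^{s',c}(t)$ for some $s'<t$ and some $c$. This proves (b). $\square$

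### 4.3 A necessary condition when $\kappa>0$

**Theorem 4.5 (Limits remain memoryless).** *Suppose that $\kappa>0$ and $u\in\overline{\mathcal M}$. Then for a.e. $t$ there is a Lebesgue null set $\mathcal N_t\subset\mathbb R$ such that*

$$
u(t)=\mathbb E[u(t)\,|\,X(t)]\qquad\text{a.s. on }\{X(t)\notin\mathcal N_t\}.\tag{4.6}
$$

*If $u$ is càdlàg, one can take $\mathcal N_t=\{0\}$.*

Proof. Fix a rational $s\in[0,T)$, an integer $K\geq1$ and a rational $\ell$. Write $(u_\infty,X_\infty,Z_\infty)=(u,X,Z)$. We apply Proposition 4.4 with

$$
Y_n(s)=\log\big(X_n(s)\vee K^{-1}\big),\qquad\beta_n=a+\frac{Z_n-u_n}{X_n\vee K^{-1}} .
$$

Its hypotheses follow from (4.1) and $u_n\to u$. Let

$$
S=\{(t,\omega):t\ge s,\ \inf_{s\le r\le t}X(r)>1/K\}.
$$

By (2.3) and (4.1), $Y_\infty=\log X$ on $S$, and $Y_n=\log X_n$ on $S$ outside a set whose measure tends to $0$.

Put $A=S\cap\{u<\ell\}$ and $A'=S\cap\{u>\ell\}$. Split the $(t,y)$-plane according to whether $\phi_n(t,e^y)\ge\ell$. This gives

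$$
\iint\min(f_n^A,f_n^{A'})\,dy\,dt\le(dt\times P)\big(A\cap\{\phi_n(t,e^{Y_n})\ge\ell\}\big)+(dt\times P)\big(A'\cap\{\phi_n(t,e^{Y_n})<\ell\}\big).
$$

The right side tends to $0$, because $\phi_n(t,X_n)=u_n\to u$ in measure. By Proposition 4.4(a) and Fatou's lemma, $\min(f_\infty^A,f_\infty^{A'})=0$ a.e.

For fixed $t>0$, the sections $S_t$ increase to $\{X(t)>0\}$ as $s\uparrow t$ and $K\uparrow\infty$, since $X=MW$ and $W$ is continuous. The event $\{X(t)<0\}$ is treated by changing the signs of $X,Z,u$. Hence, for a.e. $t$ and every rational $\ell$, the absolutely continuous parts of

$$
P(u(t)<\ell,\,X(t)\in\cdot)\qquad\text{and}\qquad P(u(t)>\ell,\,X(t)\in\cdot)
$$

are mutually singular.

Let $\mathcal N_t$ be a Lebesgue null set which carries the singular part of the law of $X(t)$. For almost every $x\notin\mathcal N_t$ under this law, the conditional law of $u(t)$ given $X(t)=x$ does not charge both sides of any rational. It is therefore a point mass, which proves (4.6).

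If $u$ is càdlàg, then so is $\beta_\infty$. By Proposition 4.4(b), the law of $X(t)$ is then absolutely continuous on $\mathbb R_0$ for a.e. $t$. $\square$

## 5 Optimal consumption without memory

We first translate the results into statements about values.

**Proposition 5.1.** *Let $J:\mathcal A\to\mathbb R$ be continuous.*

*(a) If $\kappa=0$, then $\sup_{\mathcal M}J$ equals the supremum of $J(u^\psi)$ over all rules that satisfy (3.4).*

*(b) Suppose that $J+\varepsilon\|\cdot\|^2$ is concave for some $\varepsilon>0$, and let $\hat u$ be the maximiser of $J$ on $\mathcal A$. Then $\sup_{\mathcal M}J=J(\hat u)$ if and only if $\hat u\in\overline{\mathcal M}$.*

Proof. Part (a) follows from Theorem 3.2. Part (b) follows from continuity and the inequality $J(\hat u)-J(u)\ge\varepsilon\|u-\hat u\|^2$. $\square$

Both parts apply to the functional $\mathbb E[\theta X(T)+\int_0^T\log u(t)\,dt]$ of [2], when $\theta\in L^2(P)$ and $U$ is a compact subinterval of $(0,\infty)$. We now give a complete answer for a problem whose optimal feedback is explicit.

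**Problem 5.2.** *Let $U=\mathbb R$ and $\varsigma>0$, and let $X_0$ have an everywhere positive density. Let*

$$
b_0(t,s)=a+\frac c\lambda\big(1-e^{-\lambda(t-s)}\big),\qquad J(u)=-\mathbb E\Big[\int_0^Tu^2(t)\,dt+\vartheta X^2(T)\Big],
$$

*with constants $a\in\mathbb R$, $c\ne0$ and $\lambda,\vartheta>0$. Decide whether $\sup_{\mathcal M}J=\max_{\mathcal A}J$.*

Here $dZ=(cX-\lambda Z)dt$, so this is a linear-quadratic problem for the pair $(X,Z)$. Its Riccati equation is

$$
\begin{aligned}
-\dot\Pi_{11}&=(2a+\varsigma)\Pi_{11}+2c\Pi_{12}-\Pi_{11}^2,&\Pi_{11}(T)&=\vartheta,\\
-\dot\Pi_{12}&=\Pi_{11}(1-\Pi_{12})+(a-\lambda)\Pi_{12}+c\Pi_{22},&\Pi_{12}(T)&=0,\\
-\dot\Pi_{22}&=2\Pi_{12}-\Pi_{12}^2-2\lambda\Pi_{22},&\Pi_{22}(T)&=0 .
\end{aligned}\tag{5.1}
$$

Such an equation, with state-dependent noise, positive control cost and nonnegative terminal cost, has a unique symmetric nonnegative definite solution $\Pi$ on $[0,T]$ (Wonham [17]; see also [12]). Itô's formula gives

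$$
J(u)=-\Pi_{11}(0)\,\mathbb E[X_0^2]-\|u-\Pi_{11}X^u-\Pi_{12}Z^u\|^2 .\tag{5.2}
$$

Thus the optimal control is $\hat u=\Pi_{11}X+\Pi_{12}Z$. The optimal rule and the optimal value depend on the noise only through $\varsigma$.

**Theorem 5.3.** *In Problem 5.2, the following statements hold.*

*(a) $\sup_{\mathcal M}J=\max_{\mathcal A}J$ if and only if*

$$
\kappa=0\qquad\text{and}\qquad\Pi_{12}(t)\le1\ \text{ for all }t\in[0,T].\tag{5.3}
$$

*(b) The second condition in (5.3) holds for every $T$ if $a+c^+/(2\lambda)\le\lambda$. It fails for all large $T$ if $c>0$ and $a>\lambda$.*

*(c) The supremum of $J$ over memoryless rules that are affine in $x$ is always strictly smaller than $\max_{\mathcal A}J$.*

Proof. (a) By Proposition 5.1(b), we have to decide whether $\hat u\in\overline{\mathcal M}$. Under (5.3) this holds by Theorem 3.2.

For the converse, we show that along the optimal trajectory, for a.e. $t$, the balance $X(t)$ has a density and the conditional law of $Z(t)$ given $X(t)$ is not a point mass. By linearity, $(X,Z)=X_0\cdot(X_1,Z_1)$, where $(X_1,Z_1)$ starts from $(1,0)$ and is independent of $X_0$.

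The pair $(W_1,Z_1)$, with $W_1=X_1/M$, solves pathwise the linear system

$$
W_1'=(a-\Pi_{11})W_1+(1-\Pi_{12})Z_1/M,\qquad Z_1'=cMW_1-\lambda Z_1 .
$$

So it never equals $(0,0)$. At almost every zero of $W_1$ we have $W_1'=0$, and therefore $\Pi_{12}=1$. The function $\Pi_{12}$ is analytic and vanishes at $T$, so it equals $1$ at only finitely many times. Hence $X_1(t)\ne0$ a.s., for a.e. $t$.

Next, the ratio $\varrho(t)=Z_1(t)/X_1(t)$ is not constant. To see this, fix $(w_1(t),w_2(t))\ne(0,0)$ and solve on $[0,t]$ the system

$$
-\dot w_1=(a-\Pi_{11})w_1+cw_2,\qquad-\dot w_2=(1-\Pi_{12})w_1-\lambda w_2 .
$$

Then $w_1X_1+w_2Z_1$ is a martingale, and its variance at time $t$ is $\varsigma\int_0^tw_1^2\,\mathbb E[X_1^2]\,dr$. If this were zero, we would have $w_1\equiv0$. Since $c\neq0$, we would then have $w_2\equiv0$ as well, which is excluded.

Given $(X_1(t),Z_1(t))$, the variable $X(t)=X_0X_1(t)$ has an everywhere positive density. So the law of $(X(t),\varrho(t))$ is equivalent to the product of Lebesgue measure and the law of $\varrho(t)$. It follows that, for a.e. $x$, the conditional law of $Z(t)=x\varrho(t)$ given $X(t)=x$ is not a point mass.

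Now suppose that $\hat u\in\overline{\mathcal M}$. Since $\dot\Pi_{12}(T)=-\vartheta$, we have $\Pi_{12}(t)\ne0$ for $t<T$ close to $T$. For almost all such $t$, (4.6) fails. Hence $\kappa=0$ by Theorem 4.5.

If $\Pi_{12}>1$ somewhere, then this holds on an interval. On that interval $V=(1-\Pi_{12})Z-\Pi_{11}X$ is strictly decreasing in $Z$, which contradicts Theorem 4.1. This proves (5.3).

(b) Let a prime denote the derivative with respect to $\tau=T-t$. By (5.1), $\Pi_{22}'\le1-2\lambda\Pi_{22}$, so $0\le\Pi_{22}\le1/(2\lambda)$. Suppose that $a+c^+/(2\lambda)\le\lambda$. Whenever $\Pi_{12}\ge1$, we have

$$
\Pi_{12}'\le a-\lambda+c^+/(2\lambda)\le0 .
$$

Hence $\Pi_{12}$ never exceeds $1$.

Now suppose that $c>0$ and $a>\lambda$. Then $\Pi_{12}>0$ for small $\tau>0$, and $\Pi_{12}'\ge(a-\lambda)\Pi_{12}$ as long as $\Pi_{12}\le1$. So $\Pi_{12}$ exceeds $1$ at a finite value of $\tau$, which does not depend on $T$.

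(c) Under an affine rule, the first and second moments of $(X,Z)$ solve linear differential equations in which the noise appears only through $\varsigma$. So the value of the rule is unchanged if we replace the noise by a Brownian one with $\sigma_0^2=\varsigma$. By (5.2), the optimal value is unchanged too. For the Brownian noise $\kappa=\infty$, and (a) gives a strictly positive gap. $\square$

**Remark 5.4.** Take $a+c^+/(2\lambda)\le\lambda$ in Problem 5.2, and compare compound Poisson noise with Brownian noise of the same variance. A fully informed consumer uses the same rule and obtains the same value in both cases. A consumer without memory can come arbitrarily close to that value in the first case, and cannot in the second. We have not determined the size of the gap, nor how fast the Lipschitz constants of nearly optimal memoryless rules must grow.
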